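# Robust Linear Regression: The Price of Purification for General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian linear regression under Euclidean test-time attacks, a single ridge filter applied to the input makes every ground-truth model optimally robust, up to a constant. We ask what is lost when one input map, or *purifier*, must serve all regression tasks under an arbitrary attack norm. In dimension $d$, the worst-case loss in adversarial risk is a factor $\Theta(d^{2/3})$. An explicit convex program attains this rate, and no measurable purifier improves on it. For $N$ tasks known in advance, the factor is $\Theta(\min(\log N,d^{2/3}))$, against $\Theta(\min(N,d))$ for linear purifiers. For $\ell_p$ attacks we find the worst-case exponent for every $p$, and the full phase diagram for isotropic features.

## 1 Introduction

A model can be defended against adversarial examples by changing its weights or by cleaning its input. The second approach is called purification (Samangouei et al., 2018; Nie et al., 2022). Its appeal is that one purifier can be placed in front of many models, none of which has to be retrained.

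For linear regression, the first approach is well understood. Dohmatob and Scetbon (2023) showed that, for any feature covariance $\Sigma$ and any attack norm, a proximal regularization $w^{prox}$ of the generative model $w_0$ is optimally robust up to a constant. For Euclidean attacks of strength $r$, their model satisfies
$$x^\top w^{prox}=w_0^\top\,\Sigma(\Sigma+r^2I)^{-1}x .$$
Regularizing the weights is therefore the same as keeping $w_0$ and filtering the input, with a filter that does not depend on $w_0$. For general norms, $w^{prox}$ is nonlinear in $w_0$ and this identity is lost.

**Question 1.** *Can the nonlinearity be moved from the weights to the input? If one purifier must serve every $w_0$, how far from optimal must its adversarial risk be?*

**Summary of Our Contributions.** We call the worst ratio of these two risks the *price of purification*.

- *An Explicit Purifier.* A proximal map of the attacker's norm has price at most $(2+d^{1/3})^2$, for every norm, covariance and attack strength (Theorem 1).
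- *The Exact Order of the Price.* The exponent $2/3$ is optimal among all purifiers. We also determine the dependence on the number of tasks, for both general and linear purifiers (Theorem 2).
- *Phase Diagrams.* For $\ell_p$ attacks with conjugate exponent $q$, the worst-case price is $d^{1-\min(p,q)/2}$ up to logarithmic factors (Theorem 3). For isotropic features we compute it up to absolute constants at every attack strength. There, nonlinearity helps only when $p<2$ (Theorem 4).

**Related works.** Javanmard et al. (2020) computed accuracy/robustness tradeoffs for Euclidean attacks on isotropic features. Xing et al. (2021) showed that the optimal linear model under Euclidean attacks is a ridge shrinkage of $w_0$. Bahmani (2024) gave lower bounds that apply to nonlinear predictors. These works treat one task at a time.

The closest upper bound is due to Scetbon and Dohmatob (2023). Their preconditioned gradient flow is linear in $w_0$ at each stopping time. It is optimal up to the squared distortion between the attack norm and a chosen Euclidean norm, which is $O(d)$ by John's theorem. Theorem 2 shows that order $d$ is the limit for linear purifiers, and that nonlinear purifiers do polynomially better.

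In statistics, Donoho (1994) showed that affine rules are near-minimax for one linear functional over a convex set. Bickel and Ritov (2003) asked when one estimator can be plugged into many functionals. Question 1 is an adversarial version of their question, in which the perturbation may depend on the Gaussian vector.

Several of our tools are borrowed. The purifier of Theorem 1 is a proximal map (Moreau, 1965). The $\log N$ upper bound uses the polyhedral estimate of Juditsky and Nemirovski (2020). The purifier of Theorem 3 uses the same idea in the form of the Dantzig selector (Candès and Tao, 2007). The bounds for linear purifiers adapt classical arguments on projection constants (Sobczyk, 1941; Kadec and Snobar, 1971). To our knowledge, the $d^{2/3}$ upper and lower bounds and the $\ell_p$ rates are new.

## 2 Problem Formulation

**Notations.** We write $\|v\|_M=(v^\top Mv)^{1/2}$, and $e_1,\dots,e_d$ for the standard basis. For a random vector $V$, set $\|V\|_{L^2}=(\mathbb E\|V\|_2^2)^{1/2}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

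### 2.1 Data Distribution

The features are $x\sim N(0,\Sigma)$, with $\Sigma$ positive definite. A *task* is a vector $w_0\in\mathbb R^d$. Its label is $y=x^\top w_0+\zeta$, where $\zeta\sim N(0,\sigma^2)$ is independent of $x$. The attacker may add to $x$ any $\delta$ with $\|\delta\|\le r$. Here $r>0$, and $\|\cdot\|$ is an arbitrary norm with dual $\|\cdot\|_\star$.

### 2.2 Purifiers and Adversarial Risks

A *purifier* is a Borel map $D:\mathbb R^d\to\mathbb R^d$. It may depend on $\Sigma$, the norm, $r$, and a set $\mathcal T$ of possible tasks, but not on which task is being solved. The attacker knows both the purifier and the task.

**Definition 1 (Risks).** The adversarial risk of the purified model, and the optimal adversarial risk of a linear model tuned to the task, are
$$E(D;w_0,r)=\mathbb E\sup_{\|\delta\|\le r}\big(w_0^\top D(x+\delta)-y\big)^2,\qquad E_{opt}(w_0,r)=\min_{u\in\mathbb R^d}\mathbb E\sup_{\|\delta\|\le r}\big(u^\top(x+\delta)-y\big)^2 .$$

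The second quantity is the $E_{opt}(r)$ of Dohmatob and Scetbon (2023).

## 3 Analysis of Purifiers

### 3.1 Risk Proxies and the Price of Purification

Define
$$L_D(w)=\Big(\mathbb E\sup_{\|\delta\|\le r}\big|w^\top(D(x+\delta)-x)\big|^2\Big)^{1/2},\qquad K(w)=\min_{u}\ \|w-u\|_\Sigma+r\|u\|_\star .$$

**Lemma 1.** *We have $E(D;w_0,r)\asymp\sigma^2+L_D(w_0)^2$ and $E_{opt}(w_0,r)\asymp\sigma^2+K(w_0)^2$.*

The second estimate is due to Scetbon and Dohmatob (2023).

**Definition 2 (Price).** The price of $D$ on a set of tasks $\mathcal T$ is
$$\Pi(D,\mathcal T)=\max\Big(1,\ \sup_{w\in\mathcal T\setminus\{0\}}\frac{L_D(w)^2}{K(w)^2}\Big).$$
Let $\Pi_{opt}(\mathcal T)$ be its infimum over all purifiers, and $\Pi_{lin}(\mathcal T)$ its infimum over linear maps. We omit $\mathcal T$ when $\mathcal T=\mathbb R^d$.

By Lemma 1 and homogeneity, $\Pi(D)\asymp1+\sup_{w_0\neq0}E(D;w_0,r)/E_{opt}(w_0,r)$ for every $\sigma$. Bounding the price amounts to two comparisons, one with the null model and one with the undefended model.

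**Lemma 2.** *For $C\ge1$, we have $\Pi(D)\le C^2$ if and only if*
$$L_D(w)\le C\|w\|_\Sigma\quad\text{and}\quad L_D(w)\le Cr\|w\|_\star\qquad\text{for all }w .$$

### 3.2 Purification via Regularization

For Euclidean attacks, the filter $D=\Sigma(\Sigma+r^2I)^{-1}$ has price at most $2$. Indeed, $u=Dw$ minimizes $\|w-u\|_\Sigma^2+r^2\|u\|_2^2$. This minimum is at most $K(w)^2$ and at least $L_D(w)^2/2$.

For a general norm and $\lambda>0$, define
$$D_\lambda(z)=\arg\min_{v\in\mathbb R^d}\ \tfrac12\|v\|_{\Sigma^{-1}}^2+\lambda\|z-v\| .$$

**Theorem 1.** *For every norm, covariance and attack strength, the choice $\lambda=d^{2/3}/(2r)$ gives $\Pi(D_\lambda)\le(2+d^{1/3})^2$.*

## 4 Characterizing the Price of Purification

### 4.1 Preliminaries

The following family of problems turns out to be extremal.

**The Sensor Problem.** Fix an integer $k\ge1$ and $\rho\in(0,1)$. Features are indexed by triples $(i,j,l)$ with $i\ne j$ in $\{1,\dots,k+1\}$ and $1\le l\le k$, so that $d=k^2(k+1)$. Let $H$ be the permutation matrix that swaps $(i,j,l)$ with $(j,i,l)$. Set
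$$\Sigma=(I-\rho H)^{-1},\qquad \|\delta\|=\sum_i\max_{j,l}|\delta_{ijl}|,\qquad r=2. \tag{1}$$
In words, there are $k+1$ sensors, and each pair shares $k$ signals. Sensors $i$ and $j$ hold copies $x_{ijl}$ and $x_{jil}$ with correlation $\rho$. The attacker's budget suffices to perturb all the readings of one sensor.

### 4.2 Main Result

**Theorem 2.** *Let $d\ge1$ and $1\le N\le\infty$. The suprema below run over all norms on $\mathbb R^d$, all $\Sigma$ and $r$, and all sets $\mathcal T$ of at most $N$ tasks.*

*(A) (**General Purifiers**)*
$$\sup\Pi_{opt}(\mathcal T)\asymp\min\big(\log(2N),\,d^{2/3}\big).$$
*In the sensor problem with $\rho$ close enough to $1$, there is a set of at most $10^{k^2}$ tasks on which every purifier has price at least $k^2/400$.*

*(B) (**Linear Purifiers**)*
$$\sup\Pi_{lin}(\mathcal T)\asymp\min(N,d).$$

The lower bound in (A) comes from a dilemma. The attacker picks one sensor and aligns the signs of its discrepancies from the other sensors with a random task. Averaged over the task, the attacked input has exactly the clean distribution, so the purifier cannot tell which sensor was hit.

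If the purifier keeps the discrepancies, the task that reads them suffers an error of order $k^2$. If it reconciles the copies, it spreads the corruption to the honest sensors, and the task that reads those suffers an error of order $k^2$. Each task on its own can be solved with error $O(k)$.

**Remark 1.** The attack is small relative to the data, since $r=2$ while $\mathbb E\|x\|\gtrsim k$. The loss also occurs on tasks for which robustness is achievable, in the sense that $K(w)/\|w\|_\Sigma$ is arbitrarily small (Appendix A.4).

## 5 Consequences for $\ell_p$-Norm Attacks

We now apply these methods to $\|\cdot\|=\|\cdot\|_p$ with $p\in[1,\infty]$. Let $1/p+1/q=1$, and put
$$\alpha=\Big|\frac1p-\frac12\Big|,\qquad \nu=1-\frac{\min(p,q)}2=\frac{2\alpha}{1+2\alpha}.$$

### 5.1 General Covariance Matrices

**Theorem 3.** *For $\ell_p$ attacks in dimension $d$,*
$$\Big(\frac d{\log(ed)}\Big)^{\nu}\ \lesssim\ \sup_{\Sigma,r}\Pi_{opt}\ \lesssim\ \big(d\log(ed)\big)^{\nu}.$$

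The exponent is the same for $p$ and its conjugate. It vanishes only at $p=2$ and never exceeds $1/2$. In particular, no $\ell_p$ norm is extremal in Theorem 2.

### 5.2 Isotropic Features

**Theorem 4.** *Let $\Sigma=I_d$, $\kappa=d^{2\alpha}$ and, for $p<2$, $\Lambda=\log(e+\kappa/r^{2+p})$. For $\ell_p$ attacks of any strength $r>0$, the prices are given by Table 1.*

| | $1\le p<2$ | $2\le p\le\infty$ |
|---|---|---|
| $\Pi_{opt}$ | $1+\min(r^2,\ r^p\Lambda^{1-p/2},\ \kappa/r^2)$ | $1+\min(\kappa r^2,\ 1/r^2)$ |
| $\Pi_{lin}$ | $1+\min(r^2,\ \kappa/r^2)$ | $1+\min(\kappa r^2,\ 1/r^2)$ |
| $\sup_r\Pi_{opt}$ | $d^{(2-p)/(2+p)}$ | $d^{1/2-1/p}$ |
| $\sup_r\Pi_{lin}$ | $d^{1/p-1/2}$ | $d^{1/2-1/p}$ |

*Table 1: All entries hold up to absolute multiplicative constants.*

For $p<2$ there are three phases. As $r$ grows, it is optimal up to constants first to leave the input alone, then to clip its coordinates, and finally to erase it.

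For $p\ge2$ the middle phase disappears. In particular, under $\ell_\infty$ attacks no purifier improves on the better of $D=I$ and $D=0$ by more than a constant factor in price.

## 6 Concluding Remarks

Under Euclidean attacks, robustness can be delegated to a preprocessing step that ignores the task. Under general norms, this costs a factor of order $d^{2/3}$ in the worst case, even with full knowledge of the feature distribution and unlimited computation. Knowing a list of polynomially many tasks reduces the cost to $O(\log d)$, provided the purifier may be nonlinear.

**Possible Extensions.** Theorem 3 leaves a logarithmic gap, which we have not closed. Our results concern population risks and unchanged downstream models. It would be useful to know how much task-specific retraining suffices to remove the price.

---

# Appendix

Throughout, $h(z)=z-D(z)$ is the part of the input that the purifier removes. When a convex program has several minimizers, we take the one of least Euclidean norm, which gives a Borel map.

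We use two standard Gaussian facts.

- A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- If $g_1,\dots,g_N$ are centered Gaussians with variances at most $1$, then $\mathbb E\max_jg_j^2\lesssim\log(2N)$.

In the lower bounds, $w$ will be a random task independent of $x$. Conditioning on $w$ shows that, for any random vector $z$,
$$\mathbb E\big[\,|w^\top(D(z)-x)|\ \mathbf 1\{\|z-x\|\le r\}\big]\le\mathbb E L_D(w). \tag{2}$$

## A Proof of Theorem 2 (Main Result) and Theorem 1

### A.1 Proof of Theorem 1

Write $D=D_\lambda$ and $s(z)=\Sigma^{-1}D(z)$. By optimality, $s(z)$ is a subgradient of $\lambda\|\cdot\|$ at $h(z)$. Hence
$$\|s(z)\|_\star\le\lambda,\qquad s(z)^\top h(z)=\lambda\|h(z)\|,\qquad (s(z)-s(z'))^\top(h(z)-h(z'))\ge0 .$$
The last inequality says that the increments of $D$ and $h$, which sum to $z-z'$, have nonnegative $\Sigma^{-1}$-inner product. So $h$ is $1$-Lipschitz for $\|\cdot\|_{\Sigma^{-1}}$, and
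$$\|D(z)-D(z')\|_{\Sigma^{-1}}^2\le(s(z)-s(z'))^\top(z-z')\le2\lambda\|z-z'\| . \tag{3}$$

*Comparison with the null model.* The function $g\mapsto w^\top h(\Sigma^{1/2}g)$ is odd and $\|w\|_\Sigma$-Lipschitz. Therefore $\|w^\top h(x)\|_{L^2}\le\|w\|_\Sigma$. Since $D(x+\delta)-x=[D(x+\delta)-D(x)]-h(x)$, inequality (3) gives
$$L_D(w)\le(\sqrt{2\lambda r}+1)\|w\|_\Sigma=(d^{1/3}+1)\|w\|_\Sigma .$$

*Comparison with the undefended model.* Let $z=x+\delta$ with $\|\delta\|\le r$. For every $v$ we have $v^\top\Sigma^{-1}(x-v)\le\frac14\|x\|^2_{\Sigma^{-1}}$. Thus
$$\lambda\|h(z)\|=D(z)^\top\Sigma^{-1}(x-D(z))+s(z)^\top\delta\le\tfrac14\|x\|_{\Sigma^{-1}}^2+\lambda r .$$
It follows that
$$\|D(z)-x\|=\|\delta-h(z)\|\le r\Big(2+\frac{\|x\|^2_{\Sigma^{-1}}}{2d^{2/3}}\Big).$$
The $\chi^2_d$ variable $\|x\|^2_{\Sigma^{-1}}$ has $L^2$ norm $\sqrt{d(d+2)}\le2d$. Hence $L_D(w)\le(2+d^{1/3})\,r\|w\|_\star$, and Lemma 2 completes the proof. ∎

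### A.2 Upper Bounds in Theorem 2

*Part (A).* The bound $d^{2/3}$ is Theorem 1. For finite $N$, normalize the nonzero tasks so that $K(w_j)=1$, and let $u_j$ attain the minimum defining $K(w_j)$. Let $D(z)$ minimize $v\mapsto\max_j|w_j^\top v-u_j^\top z|$. For $z=x+\delta$, comparison with $v=x$ gives
$$\max_j|w_j^\top(D(z)-x)|\le2\max_j|w_j^\top x-u_j^\top z|\le2+2\max_j|(w_j-u_j)^\top x| .$$
The Gaussians on the right have variance at most $1$. So $L_D(w_j)^2\lesssim\log(2N)$ for every $j$.

*Part (B).* Let $V$ be the span of $\mathcal T$, of dimension $m\le\min(N,d)$. Apply John's theorem to the smallest ellipsoid containing the unit ball of $(V,K)$. It provides an inner product with $\langle w,w\rangle\le K(w)^2$, vectors $v_j$ with $K(v_j)=1$, and weights $c_j>0$ such that
$$\sum_jc_j=m,\qquad w=\sum_jc_j\langle w,v_j\rangle v_j\quad\text{for all }w\in V .$$
Let $u_j$ attain $K(v_j)$. Choose a linear $D$ with $D^\top w=\sum_jc_j\langle w,v_j\rangle u_j$ on $V$. By the triangle and Cauchy–Schwarz inequalities,
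$$L_D(w)\le\|w-D^\top w\|_\Sigma+r\|D^\top w\|_\star\le\sum_jc_j|\langle w,v_j\rangle|\le\sqrt m\,K(w).\qquad∎$$

### A.3 A Planting Lemma

The following lemma drives the lower bounds in Theorems 2(A) and 3.

Assume $\|e_a\|_\star\le1$ for all $a$. Let $H$ be a symmetric orthogonal matrix. Let $\mathbb R^d=F_1\oplus\dots\oplus F_m$ be an orthogonal decomposition whose projectors satisfy $P_iHP_i=0$. For each $i$, let $\xi_i,\gamma_i,\gamma_i'$ be random vectors in $F_i$ such that:

- $\xi_i$ is bounded and independent of $\gamma_i$;
- $\gamma_i$ and $\gamma_i'$ both have law $N(0,P_i)$;
- $\|\gamma_i'-\gamma_i\|\le r$.

Write $\mathbb E[\xi_i\mid\gamma_i']=\psi_i(\gamma_i')$ and $\psi(g)=\sum_i\psi_i(P_ig)$. Fix $\rho\in(0,1)$, and set $\Theta=I-\rho H$ and $\Sigma=\Theta^{-1}$. Let $\mathcal T$ consist of the vectors $e_a$ and all possible values of $\Theta\xi_i$ and $H\xi_i$.

**Lemma 3.** *If $L_D\le CK$ on $\mathcal T$, then with $g\sim N(0,\Theta)$,*
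$$\sum_i\mathbb E\,\xi_i^\top\gamma_i'\le C\Big(\sum_i\mathbb E\|\xi_i\|_2+2r\sum_i\mathbb E\|H\xi_i\|_\star+r\sqrt d\,\|(I+H)\psi(g)\|_{L^2}\Big).$$

*Proof.* The tasks $e_a$, with $\delta=0$, give
$$\|h(x)\|_{L^2}\le Cr\sqrt d. \tag{4}$$

*Step 1: An attack that preserves the distribution.* Fix $i$, and note that $P_i\Theta P_i=P_i$. For $x\sim N(0,\Sigma)$, the vector $P_i\Theta x$ has law $N(0,P_i)$, and $\mathbb E[x(P_i\Theta x)^\top]=P_i$. So $P_i\Theta x$ is independent of $v=x-P_i\Theta x$. Also $P_i\Theta v=0$.

Take $v$ with this law, independent of $(\xi_i,\gamma_i,\gamma_i')$, and set
$$x=v+\gamma_i,\qquad z=v+\gamma_i' .$$
Then $x$ and $z$ both have law $N(0,\Sigma)$, $\|z-x\|\le r$, and $\xi_i$ is independent of $x$. Since $P_i\Theta z=\gamma_i'$, the vector $z$ determines $(v,\gamma_i')$. Hence $\mathbb E[\xi_i\mid z]=\psi_i(P_i\Theta z)$.

Put $g=\Theta x\sim N(0,\Theta)$. As $z$ and $x$ have the same law, for every matrix $M$,
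$$\mathbb E[\xi_i^\top Mh(z)]=\mathbb E[\psi_i(P_ig)^\top Mh(x)]. \tag{5}$$
Finally, note that $D(z)-x=\gamma_i'-\gamma_i-h(z)$.

*Step 2: The task $w=\Theta\xi_i$.* Here $K(w)\le\|w\|_\Sigma=\|\xi_i\|_2$ and $\mathbb E\,w^\top(\gamma_i'-\gamma_i)=\mathbb E\,\xi_i^\top\gamma_i'$. Apply (2) and (5), and sum over $i$:
$$\sum_i\mathbb E\,\xi_i^\top\gamma_i'\le C\sum_i\mathbb E\|\xi_i\|_2+\mathbb E[\psi(g)^\top\Theta h(x)]. \tag{6}$$

*Step 3: The task $w=H\xi_i$.* Here $K(w)\le r\|H\xi_i\|_\star$ and $w^\top(\gamma_i'-\gamma_i)=0$. The same argument gives
$$\big|\mathbb E[\psi(g)^\top Hh(x)]\big|\le Cr\sum_i\mathbb E\|H\xi_i\|_\star . \tag{7}$$

Substitute $\Theta=(I+H)-(1+\rho)H$ in (6). Bound the term with $I+H$ by Cauchy–Schwarz and (4), and the other term by (7). ∎

### A.4 Lower Bound in Theorem 2(A)

Consider the sensor problem (1). The dual norm is $\|w\|_\star=\max_i\sum_{j,l}|w_{ijl}|$. Let $F_i$ be spanned by the $k^2$ coordinates with first index $i$. Then $P_iHP_i=0$.

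Let $\xi_i$ have independent uniform signs on these coordinates. Define $\gamma_i'$ coordinatewise by
$$\gamma_{i,a}'=\begin{cases}\xi_{i,a}\,|\gamma_{i,a}|,&\text{if }|\gamma_{i,a}|\le1,\\ \gamma_{i,a},&\text{otherwise.}\end{cases}$$
Then $\gamma_i'\sim N(0,P_i)$ and $\|\gamma_i'-\gamma_i\|\le2$. The map $\psi$ applies $\varphi(t)=\operatorname{sign}(t)\mathbf 1\{|t|\le1\}$ to each coordinate. We evaluate the terms of Lemma 3.

- The left side equals $\mu d$, where $\mu=\sqrt{2/\pi}\,(1-e^{-1/2})>0.3$.
- We have $\|\xi_i\|_2=k$. Also $\|H\xi_i\|_\star=k$, because $H\xi_i$ has $k$ entries $\pm1$ in each block $j\ne i$ and no others. The first two terms therefore sum to $5k(k+1)=5d/k$.
- The coordinates of $(I+H)\psi(g)$ are $\varphi(g_{ijl})+\varphi(g_{jil})$, where the two arguments are standard Gaussians with correlation $-\rho$. The function $\varphi$ is odd, bounded and almost everywhere continuous. So these coordinates tend to $0$ in $L^2$ as $\rho\to1$, and the third term is at most $d/k$ for $\rho$ close to $1$.

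Lemma 3 yields $\mu d\le6Cd/k$, so $C\ge k/20$. The number of tasks is at most $d+2(k+1)2^{k^2}\le10^{k^2}$.

For general $d$ and $N$, take the largest $k$ with $2k^3\le d$ and $10^{k^2}\le N$. Then $k^2\gtrsim\min(\log(2N),d^{2/3})$, and Lemma 4 below pads the problem to dimension $d$. If no such $k\ge1$ exists, the claim follows from $\Pi_{opt}\ge1$. ∎

*Proof of Remark 1.* Each feature has variance $1/(1-\rho^2)\ge1$, which gives $\mathbb E\|x\|\gtrsim k$. Given $D$, choose $w\ne0$ with $L_D(w)\ge kK(w)/20$. Let $w^\circ=\pm K(w)e_1/K(e_1)$, with the sign chosen so that $\|w+w^\circ\|_\Sigma\ge\|w^\circ\|_\Sigma$. Since $K(e_1)\le2$, both $w'=w^\circ$ and $w'=w+w^\circ$ satisfy
$$K(w')\le2K(w)\le4\sqrt{1-\rho^2}\,\|w'\|_\Sigma .$$
By subadditivity of $L_D$, one of them has $L_D(w')\ge L_D(w)/2\ge kK(w')/80$. ∎

### A.5 Lower Bound in Theorem 2(B)

Let $d\ge2$ be a power of two, and let $H$ be the normalized Sylvester–Hadamard matrix. It is symmetric and orthogonal, with trace zero and entries $\pm d^{-1/2}$. Set
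$$P=(I+H)/2,\qquad Q=I-P,\qquad \Sigma=dP+Q/d .$$
Consider $\ell_\infty$ attacks with $r=1$, and the $2d$ tasks $e_a$ and $Qe_a$. They satisfy $K(e_a)\le1$ and $K(Qe_a)\le d^{-1/2}$.

For linear $D$, we have $L_D(w)\ge\max(\|D^\top w-w\|_\Sigma,\|D^\top w\|_1)$. If $D$ has price $C^2$ on these tasks, then
$$\|D^\top e_a\|_1\le C,\qquad\|P(D^\top-I)e_a\|_2\le C/\sqrt d,\qquad\|D^\top Qe_a\|_1\le C/\sqrt d .$$
Hence each of $HD$, $(D-I)P$ and $QD$ has trace at most $C\sqrt d$ in absolute value. It follows that
$$d/2=\operatorname{tr}P=\operatorname{tr}(HD)+\operatorname{tr}(QD)-\operatorname{tr}((D-I)P)\le3C\sqrt d ,$$
so $C^2\ge d/36$.

For general $d$ and $N$, use the largest power of two not exceeding $\min(d,N/2)$ and apply Lemma 4. The case $\min(d,N/2)<2$ is trivial. ∎

## B Technical Proofs

**Proof of Lemma 1.** For a predictor $f$, let $S=\sup_{\|\delta\|\le r}|f(x+\delta)-w_0^\top x|$. The adversarial risk of $f$ is at most $2\sigma^2+2\mathbb ES^2$. It is at least $\sigma^2$, by taking $\delta=0$, and at least $\mathbb ES^2$, by Jensen's inequality in $\zeta$.

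For $f=w_0^\top D$, we have $\mathbb ES^2=L_D(w_0)^2$. For $f(x)=u^\top x$, we have $S=|(u-w_0)^\top x|+r\|u\|_\star$, so $\mathbb ES^2\asymp(\|u-w_0\|_\Sigma+r\|u\|_\star)^2$. ∎

**Proof of Lemma 2.** Necessity holds because $K(w)\le\min(\|w\|_\Sigma,r\|w\|_\star)$. Sufficiency holds because $L_D(w)\le L_D(w-u)+L_D(u)$ for every $u$. ∎

**Lemma 4 (Padding).** *Suppose $\mathcal T$ contains $e_1,\dots,e_d$. Append independent standard Gaussian features, extend the norm by an $\ell_p$ direct sum, and extend the tasks by zeros. Then $\Pi_{opt}(\mathcal T)$ and $\Pi_{lin}(\mathcal T)$ do not decrease.*

*Proof.* Let $D'$ have finite price on the padded problem. Let $D(z)$ be the first $d$ coordinates of $\mathbb E D'(z,x')$, where $x'$ denotes the new features. Since $L_{D'}(e_a)<\infty$ for $a\le d$, this expectation is finite on the attack ball around almost every $x$, and hence everywhere.

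Jensen's inequality gives $L_D(w)\le L_{D'}((w,0))$, while $K((w,0))\le K(w)$. If $D'$ is linear, so is $D$. ∎

## C Proofs for $\ell_p$-Norm Attacks

Write $\omega=\log(ed)$. We use the standard inequalities
$$\|v\|_{\min(p,q)}\le d^\alpha\|v\|_2,\qquad\|v\|_2\le d^\alpha\|v\|_{\max(p,q)},\qquad\|v\|_{\max(p,q)}\le\|v\|_2^{1-2\alpha}\|v\|_\infty^{2\alpha}. \tag{8}$$

### C.1 Upper Bound in Theorem 3

Let $t=(d\omega)^{\nu/2}\ge1$, so that $t^{1+2\alpha}=(d\omega)^\alpha$. The price is invariant under $(\Sigma,r)\mapsto(c^2\Sigma,cr)$. We may therefore assume $r=td^{-\alpha}$ if $p\ge2$, and $r=d^\alpha$ if $p<2$.

Let $P$ be the spectral projector of $\Sigma$ onto eigenvalues at least $1$. Put $Q=I-P$ and $A=\Sigma^{-1/2}P+Q$, so that $\|A\|_{op}\le1$. Set $M=Q$ if $p\ge2$, and $M=A^2$ if $p<2$. Define
$$D(z)=P(z-u(z)),\qquad u(z)\in\arg\min_{\|u\|_p\le r}\|M(z-u)\|_\infty .$$
Let $Z=\|Mx\|_\infty$ and $Y=2\max(1,Z/\sqrt\omega)$. Since $M\Sigma M\preceq I$, we have $\|Y\|_{L^2}\lesssim1$.

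For $z=x+\delta$ with $\|\delta\|_p\le r$, put $b=\delta-u(z)$. Then $\|b\|_p\le2r$, and comparison with $u=\delta$ gives $\|Mb\|_\infty\le2Z$. We claim that
$$\|Ab\|_2\le tY,\qquad\|Qb\|_p\le rtY,\qquad\|w\|_2\le rt\|w\|_q\ \text{ for all }w. \tag{9}$$

*Case $p\ge2$.* We have $\|Ab\|_2\le\|b\|_2\le2rd^\alpha=2t$. Also $rt=t^{1-2\alpha}\omega^\alpha\ge1$, which gives the third bound. By (8), $\|Qb\|_p\le(2t)^{1-2\alpha}(2Z)^{2\alpha}\le rtY$.

*Case $p<2$.* By Hölder's inequality and (8),
$$\|Ab\|_2^2\le2r\|A^2b\|_q\le2d^\alpha\|Ab\|_2^{1-2\alpha}(2Z)^{2\alpha}.$$
So $\|Ab\|_2\le tY$. The other two bounds follow from (8), since $r=d^\alpha$ and $\|Qb\|_2\le\|Ab\|_2$.

The error of the purifier is
$$D(z)-x=Pb-Qx=b-Qb-Qx .$$
We have $\|w^\top Qx\|_{L^2}\le\min(\|w\|_\Sigma,\|w\|_2)$ and $|w^\top Pb|\le\|w\|_\Sigma\|Ab\|_2$. By (9), the first expression for the error gives $L_D(w)\lesssim t\|w\|_\Sigma$, and the second gives $L_D(w)\lesssim tr\|w\|_q$. Lemma 2 yields $\Pi(D)\lesssim t^2$. ∎

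### C.2 Lower Bound in Theorem 3

By Lemma 4, we may assume that $d\ge2$ is a power of two. Let
$$H=\begin{pmatrix}0&H_0\\H_0&0\end{pmatrix},$$
where $H_0$ is the normalized Sylvester–Hadamard matrix of order $d/2$. Let $n$ be the largest power of two not exceeding $(d/\omega)^\nu$. Then $n$ divides $d/2$, and $(n\omega/d)^\alpha\le n^{-1/2}$.

Split the coordinates into $m=d/n$ consecutive blocks, spanning subspaces $F_i$. Then $P_iHP_i=0$. For a large absolute constant $c$, define the symmetric sets
$$G_i=\big\{v\in F_i:\ \|v\|_2\le c\sqrt n,\ \ \|Hv\|_\infty\le c\sqrt{n\omega/d}\big\}.$$
For $\gamma_i\sim N(0,P_i)$, each coordinate of $H\gamma_i$ has variance at most $2n/d$. Hence
$$\mathbb P(\gamma_i\notin G_i)\le e^{-(c-1)^2n/2}+2de^{-c^2\omega/4}\le\frac1{12n^6}.$$
Since $\mathbb E\|\gamma_i\|_2^4\le3n^2$, Cauchy–Schwarz gives
$$\mathbb E\big[\|\gamma_i\|_2^2\,\mathbf 1\{\gamma_i\notin G_i\}\big]\le\frac1{2n^2}. \tag{10}$$
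By (8), with its first inequality applied in dimension $n$, every $v\in G_i$ satisfies
$$\|v\|_{\min(p,q)}\le cn^{1/2+\alpha},\qquad\|Hv\|_{\max(p,q)}\le c\sqrt n\,(\omega/d)^\alpha .$$

If $p>2$, replace $(F_i,G_i)$ by $(HF_i,HG_i)$. This preserves (10) and the condition $P_iHP_i=0$. In either case, set $r=2\max_i\max_{v\in G_i}\|v\|_p$. Then
$$r\le2cn,\qquad r\|Hv\|_q\le2c^2n(n\omega/d)^\alpha\le2c^2\sqrt n\quad\text{for }v\in G_i. \tag{11}$$

Let $\xi_i$ be independent of $\gamma_i$, with law $N(0,P_i)$ conditioned on $G_i$. Set $\gamma_i'=\xi_i$ if $\gamma_i\in G_i$, and $\gamma_i'=\gamma_i$ otherwise. The hypotheses of Lemma 3 hold, with $\psi_i(v)=v\,\mathbf 1\{v\in G_i\}$. Take $\rho=1-1/(2n^3)$.

By (10), the left side of Lemma 3 is at least $m(n-\frac12)\ge d/2$. By $\|\xi_i\|_2\le c\sqrt n$ and (11), the first two terms on the right are $O(d/\sqrt n)$. For the third, $\mathbb E\|(I+H)g\|_2^2=2(1-\rho)d=d/n^3$. With (10), this gives
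$$\|(I+H)\psi(g)\|_{L^2}\le\|(I+H)g\|_{L^2}+2\|g-\psi(g)\|_{L^2}\le(1+\sqrt2)\sqrt{d/n^3}.$$
Since $r\le2cn$, the third term is also $O(d/\sqrt n)$. Therefore $C^2\gtrsim n\gtrsim(d/\omega)^\nu$. ∎

### C.3 Proof of Theorem 4

The last two rows of Table 1 follow from the first two by maximizing over $r$. For $p<2$, the maximum of $\Pi_{opt}$ is attained up to constants at $r^{2+p}=\kappa$. It remains to prove the first two rows.

**Upper bounds.** For $D=I$ we have $L_D(w)=r\|w\|_q$, and for $D=0$ we have $L_D(w)=\|w\|_2$. By Lemma 2 and (8), these two maps give every term except $r^p\Lambda^{1-p/2}$.

For that term, let $p<2$ and let $D$ clip each coordinate to $[-T,T]$, with $T^2=2\Lambda$. The increment $\Delta=D(x+\delta)-D(x)$ satisfies $|\Delta_a|\le\min(|\delta_a|,2T)$. Hence $\|\Delta\|_p\le r$ and $\|\Delta\|_2^2\le r^p(2T)^{2-p}$.

The coordinates of $h(x)$ are independent and centered, with variance at most $e^{-T^2/2}\le\min(1,r^{2+p}/\kappa)$. Therefore
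$$L_D(w)\le\big(1+r^{p/2}(2T)^{1-p/2}\big)\|w\|_2,\qquad L_D(w)\le(1+r^{p/2})\,r\|w\|_q ,$$
and Lemma 2 applies.

In the lower bounds below, $D$ has finite price $C^2\ge1$.

**Lower bound for $p\ge2$.** The argument is of Bayesian Cramér–Rao type. If $Cr>1/6$, we are done. Otherwise let $s=rd^{-1/p}\le1/6$ and $z=x+s\xi$, where $\xi$ is uniform on $\{\pm1\}^d$ and independent of $x$.

The task $e_a$ gives $\|h_a(z)\|_{L^2}\le s+Cr\le1/3$. Also $\mathbb E[\xi_a\mid z]=\tanh(sz_a)$, whose $L^2$ norm is at most $3s/2$. Applying (2) to the task $\xi$,
$$sd=\mathbb E\,\xi^\top(D(z)-x)+\mathbb E\,\xi^\top h(z)\le C\sqrt d+sd/2 .$$
Hence $C^2\ge s^2d/4=\kappa r^2/4$.

**Lower bound for $p<2$, linear purifiers.** Average the clean squared error over the tasks in $\{\pm1\}^d$. For any purifier, linear or not, this gives
$$\|h(x)\|_{L^2}^2\le C^2r^2d^{2/q}=C^2r^2d/\kappa . \tag{12}$$
Let $D$ be linear. If some $D_{aa}\ge1/2$, then $L_D(e_a)\ge r/2$ while $K(e_a)\le1$, so $C\ge r/2$. Otherwise $\|h(x)\|_{L^2}^2\ge d/4$, and (12) gives $C^2\ge\kappa/(4r^2)$.

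**Lower bound for $p<2$, general purifiers.** Let $c$ be a large absolute constant. We may assume $c\le r\le\sqrt\kappa$, since otherwise the claimed bound is $O(1)$. Set
$$T=\min(\sqrt\Lambda,\ r/c)\ge1,\qquad n=\frac{r^p}{cT^p}\ge1,\qquad\beta=\frac nd,\qquad\tau=\mathbb P(|x_1|\ge T).$$
Then
$$\tau\gtrsim e^{-T^2}\ge e^{-\Lambda}\gtrsim\min(1,\ r^{2+p}/\kappa). \tag{13}$$
Since $r^2\le\kappa\le d$, this gives $\tau d\gtrsim r^p\ge cn$, with an implied constant independent of $c$. So $\beta\le\tau/2$ when $c$ is large.

Independently of $x$ and of each other, let the $\xi_a$ equal $+1$ or $-1$ with probability $\beta/2$ each, and $0$ otherwise. Construct $z$ independently across coordinates:

- If $\xi_a\ne0$, set $z_a=\xi_a|\eta_a|$, where $\eta_a$ is a fresh standard Gaussian conditioned on $|\eta_a|\ge T$.
- If $\xi_a=0$ and $|x_a|\ge T$, then with probability $\beta/((1-\beta)\tau)\le1$ let $z_a$ be a fresh standard Gaussian.
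- In all other cases, set $z_a=x_a$.

Each of the two kinds of change has probability $\beta$, and their conditional laws for $(x_a,z_a)$ are mirror images. So $(x_a,z_a)$ is exchangeable, and $z\sim N(0,I)$.

Since $\mathbb E\eta_a^2\lesssim T^2$, we have $\mathbb E\|z-x\|_p^p\lesssim nT^p=r^p/c$. The event $\mathcal A=\{\|z-x\|_p\le r\}$ therefore fails with probability $O(1/c)$. The variable $S=\xi^\top(z-x)$ satisfies $\mathbb ES\ge nT$ and $\mathbb ES^2\lesssim n^2T^2$. By Cauchy–Schwarz, $\mathbb E[S\mathbf 1_{\mathcal A}]\ge nT/2$ for large $c$, which we now fix.

Write $S=\xi^\top(D(z)-x)+\xi^\top h(z)$. By (2), the first term contributes at most $C\,\mathbb E\|\xi\|_2\le C\sqrt n$ to $\mathbb E[S\mathbf 1_{\mathcal A}]$. For the second, note that $\mathbb P(\xi_a\ne0\mid z)=(\beta/\tau)\mathbf 1\{|z_a|\ge T\}$. Cauchy–Schwarz and (12) give
$$\mathbb E|\xi^\top h(z)|\le\frac\beta\tau\sqrt{\tau d}\;\|h(z)\|_{L^2}\le\frac{Cnr}{\sqrt{\tau\kappa}} .$$
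Thus $nT/2\le C\sqrt n+Cnr/\sqrt{\tau\kappa}$. Using (13) and the definition of $T$,
$$C^2\gtrsim\min\Big(nT^2,\ \frac{T^2\tau\kappa}{r^2}\Big)\gtrsim\min\Big(r^pT^{2-p},\ \frac\kappa{r^2}\Big)\asymp\min\Big(r^2,\ r^p\Lambda^{1-p/2},\ \frac\kappa{r^2}\Big).\qquad∎$$
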